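# Locally private online change point detection in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online detection of a change in a nonparametric regression function under local differential privacy (LDP), when the responses are vectors, curves or operators in a separable Banach space $E$. We determine exactly when the problem can be solved: a finite worst-case delay is attainable if and only if $E$ is isomorphic to a reflexive subspace of $L_1$. We also quantify the cost of privacy. In Hilbert spaces the optimal delay is that of scalar responses. In $L_p$ with $1<p<2$, and in every other feasible space with type index below two, privacy squares the optimal delay. In $L_p$ with $2<p<\infty$, where the non-private delay is that of scalar responses, no private procedure works. One algorithm attains all the private upper bounds. It needs no bound on the regression function, which is new even for scalar responses. The lower bounds cover all sequentially interactive mechanisms. In addition, we find the dimension dependence of a high-dimensional mean change problem.

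## 1 Introduction

Many monitored systems collect personal data, and the individual records are often curves or large arrays. Local differential privacy allows such a system to be monitored without the statistician seeing any raw record. The price is a longer wait before a change can be declared.

Berrett and Yu (2021) computed this price for a scalar response and a $d$-dimensional feature. Consider a jump of size $\kappa$, noise level $\sigma$, privacy level $\alpha$ and regression functions bounded by $M_0$. Up to logarithms, they obtained the delay $(M_0^2+\sigma^2)/(\alpha^2\kappa^{2+2d})$, compared with $\sigma^2/\kappa^{2+d}$ without privacy, and showed it to be optimal when $M_0\le\sigma$. They observed that the price depends on the type of data, and left functional and high-dimensional data for future work. Taking a data type to be a normed space, we answer two questions:

- for which data types changes can be detected privately at all;
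- and how the geometry of the data type determines the cost of privacy.

The raw data are pairs $(X_t,Y_t)\in[0,1]^d\times E$, $t\ge1$, where $E\neq\{0\}$ is a separable real Banach space. The regression functions are
$$m_t(x)=\mathbb E(Y_t\mid X_t=x).$$
We allow $d=0$, which is the mean change problem. If $m_t$ changes after time $\Delta$, we seek a stopping time $\hat t$ that exceeds $\Delta$ by as little as possible. As in Berrett and Yu (2021), the noise distribution may vary with time, and such variation must not trigger an alarm.

Individual $t$ releases a variable $O_t\sim Q_t(\cdot\mid X_t,Y_t,O_1,\dots,O_{t-1})$ in a standard Borel space. The mechanism is *sequentially interactive $\alpha$-LDP* if
$$Q_t(A\mid x,y,o_1,\dots,o_{t-1})\le e^{\alpha}\,Q_t(A\mid x',y',o_1,\dots,o_{t-1})\tag{1}$$
for all values of the arguments. It is *non-interactive* if no $Q_t$ depends on earlier releases. Throughout, $\alpha\in(0,1]$, the error level is $\gamma\in(0,1/4]$, and $p'=p/(p-1)$.

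### 1.1 Summary of contributions and related literature

The table shows our minimax delays for the classical function spaces, up to logarithmic factors.

| Response space | Non-private | $\alpha$-LDP |
|---|---|---|
| Hilbert space | $\kappa^{-d}(\sigma/\kappa)^2$ | $\alpha^{-2}\kappa^{-2d}(\sigma/\kappa)^2$ |
| $L_p$, $1<p<2$ | $\kappa^{-d}(\sigma/\kappa)^{p'}$ | $\alpha^{-2}\kappa^{-2d}(\sigma/\kappa)^{2p'}$ |
| $L_p$, $2<p<\infty$ | $\kappa^{-d}(\sigma/\kappa)^2$ | $\infty$ |
| $L_1$, $C[0,1]$ | $\infty$ | $\infty$ |

Firstly, we characterise the spaces in which private detection is possible. Locally private change point analysis has been developed for networks (Li, Berrett and Yu, 2022) and for known distributions (Yadav et al., 2026), and two-sample testing is studied by Kent, Berrett and Yu (2025). We know of no earlier characterisation over normed spaces. The closest result comes from the theory of sketching. Andoni, Krauthgamer and Razenshteyn (2018) show that a norm has constant-size distance sketches exactly when it embeds into $\ell_{1-\varepsilon}$. Our necessity proof follows their general route, from protocols through positive definite functions to linear embeddings, the last step going back to Aharoni, Maurey and Mityagin (1985) and Nikishin. We replace their information complexity argument by a Fourier argument. The resulting class is different, since $L_1$ can be sketched but cannot be monitored.

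Secondly, we find the exponent of the delay in every feasible space with type index below two. The main work is a lower bound based on priors that match moments across many scales. Moment matching is a classical tool (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Here it is combined with a recursion over scales and with an expansion valid for every interactive mechanism. Mean *estimation* in general norms has been studied with statistical queries (Feldman, Guzmán and Vempala, 2017; Li et al., 2019). There the number of queries grows with the dimension, and the favourable $\ell_p$ spaces are those with $p\ge2$.

Thirdly, our algorithm removes $M_0$ from the delay and allows the feature distribution to drift. It combines the private histogram of Berrett, Györfi and Walk (2021) with the stable projections of Indyk (2006) and a randomly shifted periodic map. Related maps appear in Datar et al. (2004) and Joseph et al. (2019). Shared randomness and interaction are known to help in private testing (Acharya et al., 2019; Berrett and Butucea, 2020). We show that in infinite dimensions detection is impossible without them.

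In addition, Appendix A treats mean changes in $\ell_p^K$ with $p\ge2$, where the required sample size grows as $K^{1-2/p}$.

## 2 Methodology

The procedure has two parts, a privacy mechanism and a detection method. It takes as input an exponent $p\in(1,2]$ and a bounded linear map $J:E\to L_p[0,1]$.

**The privacy mechanism.** A *seed* is an independent pair consisting of $U\sim\mathrm{Unif}[0,2)$ and a symmetric $p$-stable Lévy process $(S_u)_{u\in[0,1]}$, with $\mathbb Ee^{itS_1}=e^{-|t|^p}$. It defines
$$\xi(y)=\int_0^1(Jy)(u)\,dS_u,\qquad g(y)=\Lambda\{U+\lambda\xi(y)\},$$
where $\lambda>0$ is a tuning parameter and $\Lambda(u)=\mathrm{dist}(u,2\mathbb Z)\in[0,1]$ is the triangular wave. The variable $\xi(y)$ is distributed as $\|Jy\|_pS_1$, so $\xi$ is a bounded linear map from $E$ into the integrable random variables. We use a version that is jointly measurable in $y$ and the seed.

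Partition $[0,1]^d$ into $N=h^{-d}$ cubes $A_1,\dots,A_N$ of side $h$. Given the current seed, individual $t$ releases
$$W_{t,j}=\mathbb 1\{X_t\in A_j\}+\frac4\alpha\zeta_{t,j},\qquad Z_{t,j}=g(Y_t)\mathbb 1\{X_t\in A_j\}+\frac4\alpha\zeta'_{t,j},\qquad j\le N,$$
where the $\zeta_{t,j}$ and $\zeta'_{t,j}$ are independent standard Laplace variables. The noiseless vector has $\ell_1$-norm at most 2, so (1) holds for every seed. The first user of a seed draws it independently of the data and publishes it. This is the only interaction required.

**The change point detection method.** Time is cut into *blocks* of $b$ consecutive observations, and each seed is used in exactly two blocks.

**Definition 1.** For a block $I$, let $\hat g_{I,j}=\sum_{t\in I}Z_{t,j}\big/\sum_{t\in I}W_{t,j}$. A seed used in blocks $I$ and $I'$ *votes for cube $j$* if $|\hat g_{I,j}-\hat g_{I',j}|>3\eta$.

> **Algorithm 1** (Online change point detection via folded projections)
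>
> **Input:** $\lambda,\eta,h,b$ and integers $n_1,n_2,\dots$
>
> For epochs $r=1,2,\dots$:
> 1. Collect $n_r$ blocks, each with a fresh seed.
> 2. If $r\ge3$, collect one further block for each of the $n_{r-2}$ seeds drawn in epoch $r-2$. If more than half of these seeds vote for the same cube, stop.
>
> **Output:** the time $\hat t$ of stopping.

The wave is bounded and periodic, so it can be privatised wherever the responses are located. It is also exactly linear near most points, so centred noise averages out. The only exception is when the projected noise crosses a corner of the wave. The tails of $S_1$ determine how small $\lambda$ must be to control this bias, and hence determine the delay.

## 3 Theory

The assumptions are in Section 3.1, the private results in Section 3.2 and the non-private benchmark in Section 3.3.

### 3.1 Assumptions

**Assumption 1 (Setup).** The pairs $(X_t,Y_t)$ are independent, and independent of the randomness of the mechanism. For constants $c_{\min}\in(0,1]$ and $\sigma>0$, and for every $t$:

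- $\mathbb P(X_t\in A)\ge c_{\min}\mathrm{vol}(A)$ for all Borel $A\subset[0,1]^d$;
- $\|m_t(x)-m_t(x')\|\le|x-x'|_\infty$ for all $x,x'$;
- $\mathbb E[\exp\{\|Y_t-m_t(X_t)\|^2/\sigma^2\}\mid X_t]\le e$ almost surely.

**Assumption 2 (No change point).** All the $m_t$ are equal.

**Assumption 3 (One change point).** We have $m_t=m_\Delta$ for $t\le\Delta$ and $m_t=m_{\Delta+1}$ for $t>\Delta$, with $\max_x\|m_\Delta(x)-m_{\Delta+1}(x)\|\ge\kappa$.

**Assumption 4 (Response space).** There are $p\in(1,2]$, $D\ge1$ and a linear map $J:E\to L_p[0,1]$ such that $\|y\|\le\|Jy\|_p\le D\|y\|$ for all $y\in E$.

Assumption 1 places no bound on $\|m_t\|$. Its last condition says that the noise has a sub-Gaussian norm, and it holds if the noise is bounded by $\sigma$.

Assumption 4 is equivalent to $E$ being isomorphic to a reflexive subspace of $L_1$. Indeed, $L_p$ is reflexive and embeds into $L_1$ through stable integrals, and Rosenthal (1973) proved that every reflexive subspace of $L_1$ embeds into $L_p$ for some $p\in(1,2]$.

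The space $E$ has *type* $p\in[1,2]$ with constant $T$ if $\mathbb E\|\sum_is_iy_i\|^p\le T^p\sum_i\|y_i\|^p$ for all finite sequences $(y_i)$, where the $s_i$ are independent random signs. The *type index* $p_E$ is the supremum of such $p$. For $L_p$ it equals $\min(p,2)$. We say that $E$ *contains* $\ell_p^K$ if some linear map $\mathsf T:\mathbb R^K\to E$ satisfies $\|v\|_p\le\|\mathsf Tv\|\le2\|v\|_p$.

**Definition 2.** The *minimax delay* $\epsilon^*_\alpha(\Delta)$ is the least integer $\epsilon$ for which some sequentially interactive $\alpha$-LDP mechanism and stopping time satisfy
$$\mathbb P(\hat t<\infty)\le\gamma\quad\text{and}\quad\mathbb P(\Delta<\hat t\le\Delta+\epsilon)\ge1-\gamma.\tag{2}$$
The first inequality is required whenever Assumptions 1 and 2 hold, and the second whenever Assumptions 1 and 3 hold. If there is no such $\epsilon$, the minimax delay is infinite. We write $\epsilon^*_\infty(\Delta)$ for the same quantity when the raw data are available. Randomised stopping times are allowed.

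### 3.2 Optimal online change point detection with privatised data

We begin with the guarantee for Algorithm 1, whose tuning does not depend on $\Delta$.

**Theorem 1.** *Suppose that Assumption 4 holds and $\kappa\le\min(1,\sigma)$, and let $\rho=\kappa/(D\sigma)$. For a sufficiently small $c_p\in(0,1/4]$ depending only on $p$, set*
$$\lambda=\frac{c_p}{\kappa}\times\begin{cases}\rho^{p'},&p<2,\\ \rho/\log(e/\rho),&p=2,\end{cases}\qquad \eta=\frac{\lambda\kappa}{1000},\qquad h=\Big\lceil\frac D{c_p\kappa}\Big\rceil^{-1},$$
$$b=\Big\lceil\Big(\frac{500}{\alpha c_{\min}h^d\eta}\Big)^2\Big\rceil,\qquad n_r=\lceil5\log(4Nr^2/\gamma)\rceil.$$
*Then Algorithm 1 satisfies the first inequality in (2). It satisfies the second with*
$$\epsilon=C\,\frac{\log(\Delta/\gamma)}{\alpha^2}\Big(\frac D\kappa\Big)^{2d}\times\begin{cases}\rho^{-2p'},&p<2,\\ \rho^{-2}\log^2(e/\rho),&p=2,\end{cases}$$
*whenever $\Delta\ge\epsilon$. The constant $C$ depends only on $p$, $d$ and $c_{\min}$.*

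The requirement $\Delta\ge\epsilon$ is the usual signal-to-noise condition. For $E=\mathbb R$, Theorem 1 gives the rate $\sigma^2/(\alpha^2\kappa^{2+2d})$ up to logarithms, however large the regression function is. The same rate holds in every Hilbert space. By contrast, the cost of privately estimating a Euclidean mean grows linearly with the dimension (Duchi, Jordan and Wainwright, 2018).

As $p\uparrow2$ the exponent $2p'$ tends to 4, whereas it equals 2 at $p=2$. The next result shows that this discontinuity belongs to the problem.

**Theorem 2 (Lower bound).** *The following hold for every $\Delta$.*

*(a) If $\kappa\le\sigma/2$, then $\epsilon_\alpha^*(\Delta)\ge\sigma^2/(256\,\alpha^2\kappa^{2+2d})$.*

*(b) Let $1<p<2$ and suppose that $E$ contains $\ell_p^K$ for every $K$. There are $c,C>0$, depending only on $p$ and $d$, such that for $\kappa\le c\sigma$,*
$$\epsilon^*_\alpha(\Delta)\ge\frac{(\sigma/\kappa)^{2p'}}{\alpha^2\kappa^{2d}\log^C(\sigma/\kappa)}.$$

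The proof uses only responses of norm at most $\sigma/2$, in a dimension polynomial in $\sigma/\kappa$. For (b), we give each coordinate of the response its own randomly chosen distribution. A non-zero coordinate mean can be cancelled by a rarer and larger spike. Hiding this cancellation from low-degree polynomials creates a few new coordinates with non-zero means, which are cancelled in turn at the next scale. When the spikes grow by a factor $B$, their number falls by roughly $B^{-2}$, while the $p$th moment of each grows by $B^p$. Since $p<2$, the total cost in norm stays bounded.

Assumption 4 is also necessary.

**Theorem 3 (Impossibility).** *Suppose that $\kappa\le\sigma/4$ and that $\epsilon_\alpha^*(\Delta)<\infty$ for some $\Delta$. Then $p_E>1$, and Assumption 4 holds for every $p\in(1,p_E)$.*

Together, these theorems give our main result.

**Corollary 4 (Classification).** *Let $\kappa\le\min(1,\sigma/4)$. Then $\epsilon^*_\alpha(\Delta)$ is finite for some $\Delta$ if and only if $E$ is isomorphic to a reflexive subspace of $L_1$.*

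*For such a space with $p_E<2$, and any $\iota>0$, there are $c,C>0$, depending only on $E$, $d$, $c_{\min}$ and $\iota$, such that for $\kappa\le c\sigma$,*
$$\frac{c}{\alpha^2\kappa^{2d}}\Big(\frac\sigma\kappa\Big)^{2p_E'-\iota}\le\epsilon_\alpha^*(\Delta)\le\frac{C}{\alpha^2\kappa^{2d}}\Big(\frac\sigma\kappa\Big)^{2p_E'+\iota}\log(\Delta/\gamma).$$
*The upper bound holds whenever $\Delta$ exceeds it.*

*For such a space with $p_E=2$, the bounds hold with exponents $2$ and $4+\iota$. If $E$ is isomorphic to a Hilbert space, they hold with exponents $2$ and $2+\iota$.*

For example, $L_p$ with $p>2$ does not embed into $L_1$, because it lacks cotype 2. Nor does the Schatten $p$-class for any $p\ne2$ (Pisier, 1978). Thus the Hilbert–Schmidt norm is the only Schatten norm in which operator-valued data can be monitored in this model.

For bounded scalar regression functions, Berrett and Yu (2021) found that non-interactive mechanisms suffice. This fails in every infinite-dimensional space.

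**Proposition 5.** *If $E$ is infinite-dimensional, no non-interactive mechanism satisfies (2) for any finite $\Delta$ and $\epsilon$. This remains true for noiseless responses of norm at most $2\kappa$.*

### 3.3 Optimal online change point detection with non-private data

Without privacy we keep the schedule of Algorithm 1 and change the votes. Let $\tilde m_{I,j}$ be the average of the $Y_t$ with $t\in I$ and $X_t\in A_j$, taken to be zero if there are none. A pair of blocks votes for cube $j$ if $\|\tilde m_{I,j}-\tilde m_{I',j}\|>\kappa/2$.

**Theorem 6.** *Suppose that $E$ has type $p>1$ with constant $T$, and that $\kappa\le\min(1,\sigma)$. Take $h=\lceil8/\kappa\rceil^{-1}$, $b=\lceil C_p(T\sigma/\kappa)^{p'}/(c_{\min}h^d)\rceil$ with $C_p$ large enough, and $n_r$ as in Theorem 1. Then the first inequality in (2) holds. The second holds with*
$$\epsilon=C\kappa^{-d}(T\sigma/\kappa)^{p'}\log(\Delta/\gamma)$$
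*whenever $\Delta\ge\epsilon$, where $C$ depends only on $p$, $d$ and $c_{\min}$.*

**Theorem 7.** *The following hold for every $\Delta$.*

*(a) If $\kappa\le\sigma/2$, then $\epsilon^*_\infty(\Delta)\ge\sigma^2/(8\kappa^{2+d})$.*

*(b) Under the conditions of Theorem 2(b), $\epsilon^*_\infty(\Delta)\ge\kappa^{-d}(\sigma/\kappa)^{p'}/\log^C(\sigma/\kappa)$.*

*(c) If $p_E=1$ and $\kappa\le\sigma/4$, then $\epsilon^*_\infty(\Delta)=\infty$.*

The cost of privacy therefore takes three forms.

- In Hilbert spaces, privacy costs a factor $\alpha^{-2}\kappa^{-d}$ up to logarithms, as it does for scalars.
- In feasible spaces with $p_E<2$, privacy squares the delay. We have $\epsilon_\alpha^*\approx(\epsilon_\infty^*/\alpha)^2$, up to logarithms and arbitrarily small powers of $\sigma/\kappa$.
- In spaces with $p_E>1$ that do not embed into $L_1$, privacy turns a polynomial delay into an infinite one.

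## 4 Conclusions

We have characterised the response spaces in which regression changes can be detected under local privacy. We have also determined the exponent of the delay for Hilbert spaces and for all feasible spaces with $p_E<2$.

Three questions remain. For non-Hilbertian feasible spaces with $p_E=2$, we only place the exponent in $[2,4]$. Our bounds do not determine the logarithmic factors. Finally, Theorem 3 concerns guarantees that are uniform in the size of the regression function, as the non-private guarantees are. It does not exclude delays that grow with a known bound $M_0$, and we have not determined such delays in the infeasible spaces.

## A A privatised high-dimensional mean online change point detection

Here $d=0$ and $E=\ell_p^K$, with $2\le p\le\infty$. For fixed finite $p$ this space has type 2 with a constant free of $K$, so its non-private delay is dimension-free. The next result is a quantitative counterpart of Theorem 3.

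**Theorem 8.** *Let $\kappa\le\min(1,\sigma)$ and $n^*=K^{1-2/p}\sigma^2/(\alpha^2\kappa^2)$. For an absolute constant $C$,*
$$\epsilon_\alpha^*(\Delta)\le Cn^*\log^2(eK\sigma/\kappa)\log(\Delta/\gamma)$$
*whenever $\Delta$ exceeds the right-hand side. Conversely, $\Delta+\epsilon^*_\alpha(\Delta)\ge n^*/250$ for every $\Delta$.*

## B Proofs of main results

We use two published results from Banach space theory.

**Fact A** (Maurey and Pisier, 1976). If $p_E<2$, then $E$ contains $\ell^K_{p_E}$ for every $K$.

**Fact B** (Nikishin's theorem; see Wojtaszczyk, 1991, Section III.H). Let $E$ have type $q\in(1,2]$. Let $\xi$ be a linear map from $E$ to the random variables on a probability space, continuous in probability. For each $\varepsilon>0$ there are an event $\Omega'$ with $\mathbb P(\Omega')\ge1-\varepsilon$ and a finite $C$ such that
$$\mathbb P(\Omega'\cap\{|\xi(y)|>t\})\le C\|y\|^q/t^q\quad\text{for all }y\in E,\ t>0.$$

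Several lower bounds use the following *test model*. Fix a procedure, integers $\Delta$ and $n$, and a function $\beta:[0,1]^d\to[0,1]$ with integral $\bar\beta$. Let $P$ be a finitely supported law on $E$. The features are uniform, $Y_t=0$ for $t\le\Delta$, and
$$Y_t\mid X_t=x\ \sim\ \{1-\beta(x)\}\delta_0+\beta(x)P\qquad\text{for }t>\Delta.$$
Write $F(P)=\mathbb P(\hat t\le\Delta+n)$.

Unless stated otherwise, $\beta(x)=(1-|x|_\infty/h)_+$, so that $\bar\beta\le h^d$. Suppose that $P$ is supported in the ball of radius $\sigma/2$ and that its mean $\theta$ satisfies $\|\theta\|\le h$. Then Assumption 1 holds, with $m_{\Delta+1}=\beta\theta$. A procedure satisfying (2) with $\epsilon=n$ therefore has
$$F(P)\le1/4\ \text{ if }\theta=0,\qquad F(P)\ge3/4\ \text{ if }\|\theta\|\ge\kappa.\tag{3}$$
We write $|H|$ for the total variation norm of a signed measure $H$. Any randomisation of a stopping time is included in the releases.

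### Proof of Theorem 1

**Step 1.** Distinct seeds use disjoint blocks, so their votes for a given cube are independent. Suppose that epochs $r$ and $r+2$ have the same regression function throughout. By Lemma 9(i) and Hoeffding's inequality, a given cube wins a majority of the $n_r$ seeds with probability at most
$$\exp(-2\cdot0.35^2n_r)\le e^{-n_r/5}\le\gamma/(4Nr^2).$$
The sum over cubes and epochs is less than $\gamma/2$. This bounds $\mathbb P(\hat t<\infty)$ under Assumption 2, and $\mathbb P(\hat t\le\Delta)$ under Assumption 3.

**Step 2.** Take $C$ so large that $\epsilon\ge C_0b\log(\Delta/\gamma)$, for a large absolute constant $C_0$. If $\Delta\ge\epsilon$, then $N\le b\le\Delta$, and hence $4bn_r\le\epsilon$ for all $r\le\Delta+2$. In particular, the first epoch ends by time $\Delta$.

Let $r\le\Delta$ be the last epoch to end by time $\Delta$. Epoch $r+2$ lies wholly after the change and ends by time $\Delta+4bn_{r+2}\le\Delta+\epsilon$. Choose a cube containing a point where the jump is at least $\kappa$. By Lemma 9(ii) and Hoeffding's inequality, it fails to win a majority with probability at most $e^{-n_r/5}\le\gamma/4$. Together with Step 1, this proves the theorem. ∎

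### Proof of Theorem 6

The number $M$ of observations from a block that fall in $A_j$ has mean at least $bc_{\min}h^d$, and its variance is at most its mean. Given the features, symmetrisation and the type inequality bound the expected norm of the averaged noise by $2T\sigma M^{-1/p'}$.

By the inequalities of Chebyshev and Markov, for large $C_p$, we have $M\ge1$ and an averaged noise of norm at most $\kappa/10$, with probability at least $0.95$. On this event $\tilde m_{I,j}$ is within $\kappa/8+\kappa/10<\kappa/4$ of every value of the regression function on $A_j$. Both conclusions of Lemma 9 therefore hold for the new votes, and the proof of Theorem 1 applies unchanged. ∎

### Proof of Theorems 2 and 7

Fix a procedure satisfying (2) with $\epsilon=n$. As in Lemma 10, put $R=2\alpha\sqrt n\,\bar\beta$ in the private case and $R=n\bar\beta$ in the non-private case.

**Step 1: part (a).** Take $h=\kappa$ and a vector $v$ with $\|v\|=\sigma/2$. Let
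$$P=(\delta_v+\delta_{-v})/2,\qquad H=(\kappa/\sigma)(\delta_v-\delta_{-v}).$$
By (3), $F(P+H)-F(P)\ge1/2$. In the private case, Lemma 10 forces $R|H|\ge1/4$, which gives Theorem 2(a). In the non-private case, one post-change observation has $\chi^2$-divergence $4\bar\beta\kappa^2/\sigma^2$. Pinsker's inequality gives $1/4\le2n\bar\beta\kappa^2/\sigma^2$, which gives Theorem 7(a).

**Step 2: parameters for part (b).** Put $r=\log(\sigma/\kappa)$. All limits below are as $r\to\infty$, uniformly over procedures. Let
$$k=\lceil r^2\rceil,\qquad B=(16k^4)^{2/(2-p)},\qquad\tau=(5000B\kappa/\sigma)^{p'},$$
and let $L$ be the least integer with $(16k^4)^L\ge100\tau^{-2}$. Then $B\le r^C$, $\log(1/\tau)\sim p'r$ and $L\le Cr$. In particular $(L+1)\tau\to0$.

Take $q$, $a_\ell$, $\nu^*$, $\Pi_0$ and $\Pi_1$ from Lemma 11, and set
$$K=\lceil a_L^p/\tau\rceil,\qquad h=1000B(L+1)\kappa.$$
The minimality of $L$ gives $B^{L-1}\le(100\tau^{-2})^{2/(2-p)}$. Hence $1\le a_L\le\tau^{-C}$ and $\tau^{-1}\le K\le\tau^{-C}$. Since $qB^p=(16k^4)^{-1}$, we also have
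$$Kq^L\le2\tau^{-2}B^{-p}(16k^4)^{-L}\le0.01.\tag{4}$$

Write $|v|_p=(K^{-1}\sum_i|v_i|^p)^{1/p}$. Identify $\mathbb R^K$ with a subspace of $E$ in such a way that
$$\frac\sigma{1000}|v|_p\le\|v\|\le\frac\sigma{500}|v|_p.$$
For $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$, let $P_{\boldsymbol\nu}=\nu_1\otimes\dots\otimes\nu_K$, with mean $\theta_{\boldsymbol\nu}$. Let $\mathbb E_0$ and $\mathbb E_1$ denote expectation over $\boldsymbol\nu\sim\Pi_0^{\otimes K}$ and $\boldsymbol\nu\sim\Pi_1^{\otimes K}$. Suppose, for a contradiction, that
$$R\le\{4(L+1)\tau\}^{-1}.\tag{5}$$

**Step 3: the two priors cannot be distinguished.** Fix all the coordinate laws except $\nu_i$. Apply Lemma 10 around the product in which $\nu_i$ is replaced by $\delta_0$. The perturbation $H$ is affine in $\nu_i$ and has $|H|\le2(L+1)\tau$, so $R|H|\le1/2$.

It follows that $F(P_{\boldsymbol\nu})$ is within $2^{-k}$ of a polynomial of degree at most $k$ in the masses of $\nu_i$. This polynomial has the same expectation under $\Pi_0$ and $\Pi_1$. Exchanging the priors one coordinate at a time gives
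$$|\mathbb E_1F(P_{\boldsymbol\nu})-\mathbb E_0F(P_{\boldsymbol\nu})|\le2K2^{-k}\to0.\tag{6}$$

**Step 4: making the responses bounded.** Call $\boldsymbol\nu$ *good* if $K^{-1}\sum_i\int|a|^p\,d\nu_i(a)\le100$. By Lemma 11(iii), this has probability at least $0.95$ under both priors.

Let $\boldsymbol\nu$ be good and $V\sim P_{\boldsymbol\nu}$. The variables $|V_i|^p/a_L^p$ are independent and lie in $[0,1]$. Their means sum to at most $\mu=100K/a_L^p\ge100/\tau$. By Chernoff's bound,
$$\mathbb P(|V|_p^p>200)\le e^{-2\mu+(e-1)\mu}\le e^{-1/\tau}.$$
Let $P'$ be the law of $V\mathbb 1\{|V|_p^p\le200\}$, with mean $\theta'$, and put $w=a_Le^{-1/\tau}$. Since $|V|_p\le a_L$, we have $|\theta_{\boldsymbol\nu}-\theta'|_p\le w$. The law
$$\tilde P_{\boldsymbol\nu}=(1-w)P'+w\,\delta_{\theta'+(\theta_{\boldsymbol\nu}-\theta')/w}$$
has mean exactly $\theta_{\boldsymbol\nu}$. Its support lies in $\{|v|_p\le201\}$, and hence in the ball of radius $\sigma/2$. Moreover $|\tilde P_{\boldsymbol\nu}-P_{\boldsymbol\nu}|\le4w$ and $Rw\to0$. Lemma 10 therefore gives $F(\tilde P_{\boldsymbol\nu})=F(P_{\boldsymbol\nu})+o(1)$.

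Each $\nu_i$ has mass at most $(L+1)\tau$ away from zero. Hölder's inequality then gives $|\theta_{\boldsymbol\nu}|_p\le100\{(L+1)\tau\}^{1/p'}$, so $\|\theta_{\boldsymbol\nu}\|\le h$. Thus (3) applies to $\tilde P_{\boldsymbol\nu}$.

**Step 5: conclusion of part (b).** Under $\Pi_0^{\otimes K}$, we have $\theta_{\boldsymbol\nu}=0$ with probability at least $0.99$, by (4). Hence
$$\mathbb E_0F(P_{\boldsymbol\nu})\le0.25+0.06+o(1).$$
Under $\Pi_1^{\otimes K}$, at least $K/5$ of the $\nu_i$ equal $\nu^*$, with probability tending to one. On this event $|\theta_{\boldsymbol\nu}|_p\ge\tau^{1/p'}/(5B)=1000\kappa/\sigma$, so $\|\theta_{\boldsymbol\nu}\|\ge\kappa$. Hence
$$\mathbb E_1F(P_{\boldsymbol\nu})\ge0.75-0.05-o(1).$$
This contradicts (6), so (5) fails for large $r$. Therefore $R\ge(\sigma/\kappa)^{p'}r^{-C}$. Since $\bar\beta\le h^d\le\kappa^dr^C$, Theorems 2(b) and 7(b) follow.

**Step 6: Theorem 7(c).** By Fact A, for every $K$ there are $y_1,\dots,y_K\in E$ with
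$$\tfrac\sigma4\|v\|_1\le\Big\|\sum_iv_iy_i\Big\|\le\tfrac\sigma2\|v\|_1\quad\text{for all }v\in\mathbb R^K.$$
Take $\beta\equiv1$. The regression functions are then constant, and (3) holds with no upper bound on $\|\theta\|$.

Let $P$ be uniform on $\{\pm y_i\}$. For a sign vector $s$, let $P_s$ be uniform on $\{s_iy_i\}$. Then $P$ is centred, while the mean of $P_s$ has norm at least $\sigma/4\ge\kappa$. For uniformly random $s$, samples of size $n$ from $P_s$ and from $P$ can be coupled to agree unless an index $i$ repeats. Thus $1/2\le\mathbb E_sF(P_s)-F(P)\le n^2/K$, which is false for large $K$. ∎

### Proof of Theorem 3

A private procedure is also a randomised non-private procedure, so Theorem 7(c) gives $p_E>1$. Fix a procedure satisfying (2) and put $n=\Delta+\epsilon$. For $x,y\in E$, let $F(x,y)=\mathbb P(\hat t\le n)$ when the features are uniform, $Y_t=x$ for $t\le\Delta$, and $Y_t=y$ afterwards.

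**Step 1: properties of $F$.** We claim that
$$F(x,y)\ge\tfrac34\ \text{ if }\|x-y\|\ge\kappa,\qquad F(x,y)\le\tfrac14+n\|x-y\|/\sigma.\tag{7}$$
The first bound follows from (2). For the second, we may suppose that $w=\|x-y\|/\sigma\in(0,1)$. Replace each post-change response, independently with probability $w$, by $x-(1-w)(y-x)/w$. The mean is now always $x$, and the noise has norm at most $\sigma$. The alarm probability is therefore at most $1/4$. The replacement affects the first $n$ observations with probability at most $nw$, which proves the claim.

By (1), the law of $(O_1,\dots,O_n)$ under $(x,y)$ has a density $a_xb_y$ with respect to its law under $(0,0)$. Here $a_x\le e^{\alpha\Delta}$ is the product of the first $\Delta$ conditional likelihood ratios, and $b_y\le e^{\alpha(n-\Delta)}$ is the product of the others. In the $L_2$ space $\mathcal H$ of the reference law,
$$F(x,y)=\langle\mathbb 1\{\hat t\le n\}\,a_x,\ b_y\rangle.\tag{8}$$

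**Step 2: a duality argument.** Set $c=e^{-\alpha n}/10$ and $C=10\max(n/\sigma,1/\kappa)$. Let $\Phi$ be the set of real positive definite functions $\varphi$ on the group $E$ with $\varphi(0)=1$. We shall show that some $\varphi\in\Phi$ satisfies
$$1-\varphi(u)\le C\|u\|\ \text{ for all }u,\qquad1-\varphi(v)\ge c\ \text{ whenever }\|v\|\ge2\kappa.\tag{9}$$

Suppose not. The set $\Phi$ is convex, and compact under pointwise convergence, so finitely many of these constraints are already incompatible. Separation gives finitely supported weights $\omega_u\ge0$ and $\pi_v\ge0$, the latter on $\{\|v\|\ge2\kappa\}$, such that for all $\varphi\in\Phi$,
$$\sum_u\omega_u\{1-\varphi(u)-C\|u\|\}+\sum_v\pi_v\{c-1+\varphi(v)\}>0.\tag{10}$$
Taking $\varphi\equiv1$ shows that we may normalise $\sum_v\pi_v=1$, and that then $\sum_u\omega_u\|u\|<c/C$.

Let $G$ be the subgroup of $E$ generated by the two supports. It is isomorphic to some $\mathbb Z^m$. For a character $\chi$ of $G$, the function $\operatorname{Re}\chi$, extended by zero outside $G$, belongs to $\Phi$. Let $V$ be a draw from $\pi$ multiplied by a random sign, and put $\psi(\chi)=\sum_u\omega_u\{1-\operatorname{Re}\chi(u)\}$. Then (10) gives
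$$0\le1-\mathbb E\chi(V)\le c+\psi(\chi).$$

Independently of $V$, let $\Gamma=\sum_u(M_u-M_u')u$, where the $M_u$ and $M_u'$ are independent Poisson variables with mean $\omega_u/(2c)$. Then $\mathbb E\|\Gamma\|\le1/C$ and $\mathbb E\chi(\Gamma)=e^{-\psi(\chi)/c}$. Consequently, for every $\chi$,
$$|\mathbb E\chi(\Gamma)-\mathbb E\chi(\Gamma+V)|\le e^{-\psi(\chi)/c}\{c+\psi(\chi)\}\le c.$$

**Step 3: the contradiction.** By Plancherel's theorem, the operator $f\mapsto\mathbb Ef(\cdot+\Gamma)-\mathbb Ef(\cdot+\Gamma+V)$ has norm at most $c$ on $\ell_2(G;\mathcal H)$.

Let $\Theta$ be uniform on a box in $G\cong\mathbb Z^m$, independently of $(\Gamma,V)$. Apply the operator bound to the two families in (8), both set to zero outside the box, and divide by the size of the box. This yields
$$|\mathbb EF(\Theta,\Theta+\Gamma)-\mathbb EF(\Theta,\Theta+\Gamma+V)|\le ce^{\alpha n}+o(1)=0.1+o(1).$$
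The $o(1)$ term is at most the sum of the probabilities that $\Theta+\Gamma$ and $\Theta+\Gamma+V$ leave the box. It vanishes as the box grows.

On the other hand, (7) gives
$$\mathbb EF(\Theta,\Theta+\Gamma)\le0.35,\qquad\mathbb EF(\Theta,\Theta+\Gamma+V)\ge\tfrac34-\mathbb P(\|\Gamma\|>\kappa)\ge0.65.$$
This contradiction proves (9).

**Step 4: the embedding.** The function $\varphi$ in (9) is continuous at zero, and hence everywhere. By the theorems of Bochner and Kolmogorov, there is a process $\{\xi(y)\}_{y\in E}$ with
$$\mathbb E\exp\Big\{i\sum_jt_j\xi(y_j)\Big\}=\varphi\Big(\sum_jt_jy_j\Big).$$
This identity shows that $\xi$ is linear and continuous in probability. For $\|v\|=2\kappa$,
$$c\le\mathbb E\{1-\cos\xi(v)\}\le c/2+2\,\mathbb P(|\xi(v)|>\sqrt c),$$
so the last probability is at least $c/4$.

Given $p\in(1,p_E)$, apply Fact B with $q\in(p,p_E)$ and $\varepsilon=c/8$. The map $y\mapsto\xi(y)\mathbb 1_{\Omega'}$ is then bounded into $L_p$. It is also bounded below, because $\mathbb E|\xi(v)|^p\mathbb 1_{\Omega'}\ge c^{1+p/2}/8$ when $\|v\|=2\kappa$. Its range is separable, and so embeds isometrically into $L_p[0,1]$. Rescaling gives Assumption 4. ∎

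### Proof of Corollary 4

The equivalence follows from Theorems 1 and 3. For a feasible space, Theorem 3 allows us to apply Theorem 1 with $p$ arbitrarily close to $p_E$. If $E$ is isomorphic to a Hilbert space, we apply it with $p=2$. The lower bounds follow from Fact A and Theorem 2(b) when $p_E<2$, and from Theorem 2(a) otherwise. ∎

### Proof of Proposition 5

By Riesz's lemma, there are $y_1,y_2,\dots$ of norm $2\kappa$ with pairwise distances at least $\kappa$. Use the notation of (8). For a non-interactive mechanism, the reference law is a product of a pre-change factor and a post-change factor. The function $a_x$ depends only on the first, and $b_y$ only on the second.

Pass to a subsequence along which $a_{y_i}\to a$ and $b_{y_i}\to b$ weakly in $L_2$. Both $a_{y_i}\otimes b_{y_i}$ and $a_{y_i}\otimes b_{y_{i+1}}$ converge weakly to $a\otimes b$, since they are bounded and converge against product functions. Hence $F(y_i,y_i)$ and $F(y_i,y_{i+1})$ have the same limit. But (2) requires the first to be at most $1/4$ and the second to be at least $3/4$. ∎

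## C Auxiliary lemmas

### C.1 A single vote

**Lemma 9.** *Work under Assumption 1, in the setting of Theorem 1. Let a seed be used in blocks $I$ and $I'$, on which the regression functions are $m$ and $m'$ respectively.*

*(i) If $m=m'$, the seed votes for cube $j$ with probability at most $0.15$.*

*(ii) If $\|m(x)-m'(x)\|\ge\kappa$ for some $x\in A_j$, it votes for cube $j$ with probability at least $0.85$.*

*Proof.* Define
$$\mu=\frac1b\sum_{t\in I}\mathbb P(X_t\in A_j)\ge c_{\min}h^d,\qquad P=\frac1{b\mu}\sum_{t\in I}\mathbb P(X_t\in A_j,\,Y_t\in\cdot).$$
The mean $\theta$ of $P$ is within $h$ of $m(x)$ for all $x\in A_j$. Let $Y\sim P$ be independent of the seed. Since $h\le\sigma$, Assumption 1 gives $\mathbb E\exp\{\|Y-\theta\|^2/(2\sigma^2)\}\le e^2$. Put $u=U+\lambda\xi(\theta)$. Modulo 2, this variable is uniform and independent of $\xi$.

**Step 1: sampling error.** Given the seed, the block averages of $W_{t,j}$ and $Z_{t,j}$ have means $\mu$ and $\mu\int g\,dP$. Their variances are at most $33/(\alpha^2b)$. By Chebyshev's inequality, both averages are within $\mu\eta/8$ of their means with probability at least $0.98$. On this event $|\hat g_{I,j}-\int g\,dP|\le\eta/2$.

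**Step 2: bias.** Let $V=\lambda\{\xi(Y)-\xi(\theta)\}$. Bounded operators commute with Bochner integrals, so $\mathbb E(V\mid\xi)=0$. Given $Y$, the variable $V$ is distributed as $\lambda\|J(Y-\theta)\|_pS_1$. Put $a=0.01$ and $s=\lambda D\sigma$. We claim that, for small $c_p$,
$$\mathbb E|V|\mathbb 1\{|V|>a\}\le\eta/400.\tag{11}$$

If $p<2$, the tail bound $\mathbb P(|S_1|>t)\le Ct^{-p}$ shows that the left-hand side is at most $Cs^p=Cc_p^{p-1}\lambda\kappa$. Here $C$ depends only on $p$.

If $p=2$, then $S_1\sim N(0,2)$ and
$$\mathbb Ee^{|V|/(2s)}\le\mathbb E\exp\Big\{\frac{\|Y-\theta\|^2}{2\sigma^2}+\frac{S_1^2}8\Big\}\le\sqrt2e^2.$$
The left-hand side of (11) is then at most $Cse^{-a/(4s)}$. Since $s=c_2/\log(e/\rho)$ and $s\rho=\lambda\kappa$, this is at most $Ce^{-a/(4c_2)}\lambda\kappa$ for $c_2\le a/4$. In both cases (11) follows.

With probability $0.98$, the point $u$ is at distance more than $a$ from the integers. In that case, for all $v\in\mathbb R$,
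$$|\Lambda(u+v)-\Lambda(u)-\Lambda'(u)v|\le2|v|\mathbb 1\{|v|>a\}.$$
By (11) and Markov's inequality, $|\int g\,dP-\Lambda(u)|\le\eta/2$ with probability at least $0.97$. Together with Step 1,
$$\mathbb P\{|\hat g_{I,j}-\Lambda(u)|\le\eta\}\ge0.95.\tag{12}$$

**Step 3: signal.** Define $\theta'$ and $u'$ in the same way for $I'$. Then $u'-u$ is independent of $u$ modulo 2. It is distributed as $s'S_1$, where $s'=\lambda\|J(\theta'-\theta)\|_p$.

In case (i), $s'\le2\lambda Dh\le2000c_p\eta$. For small $c_p$, it follows that $|\Lambda(u)-\Lambda(u')|\le\eta$ with probability at least $0.95$.

In case (ii), $s'\ge\lambda(\kappa-2h)\ge500\eta$. The density of $s'S_1$ is unimodal, with maximum at most $1/(\pi s')$. Its sum over any translate of $2\mathbb Z$ is therefore at most $2/(\pi s')+1/2\le1/(400\eta)$, where we used $\eta\le1/1000$. The event $|\Lambda(u)-\Lambda(u')|\le5\eta$ forces $u'$ to lie within $5\eta$ of $\pm u+2\mathbb Z$. This set has length at most $20\eta$ per period, so the event has probability at most $0.05$.

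Applying (12) to both blocks completes the proof in each case. ∎

### C.2 Ingredients of the lower bound

**Lemma 10.** *In the test model, let $P$ and $P+H$ be laws on a fixed finite set. Then*
$$F(P+H)=\sum_{j=0}^nF_j(H),\qquad|F_j(H)|\le(R|H|)^j,$$
*where $F_j$ is a homogeneous polynomial of degree $j$ in the masses of $H$, with coefficients not depending on $H$. One may take $R=n\bar\beta$ for any procedure, and $R=2\alpha\sqrt n\,\bar\beta$ for an $\alpha$-LDP procedure. In particular, $|F(P+H)-F(P)|\le2R|H|$ when $R|H|\le1/2$.*

*Proof.* The law of each post-change observation is perturbed linearly in $H$, by a signed measure of norm $\bar\beta|H|$. Expanding the $n$-fold product gives the first value of $R$.

For the second, let $M_t$ be the conditional law of $O_{\Delta+t}$ given the past, under $P$. By (1), the measure $\int\beta(x)Q_{\Delta+t}(\cdot\mid x,y,\text{past})\,dx$ has a density $\bar\beta(1+r_{t,y})$ with respect to $M_t$, where
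$$|r_{t,y}|\le e^\alpha-1\le2\alpha,\qquad\int r_{t,y}\,dM_t=0.$$
The likelihood ratio of the releases under $P+H$ and $P$ is therefore $\prod_{t=1}^n(1+U_t)$, with $U_t=\bar\beta\sum_yH(\{y\})r_{t,y}$. Under $P$, the $U_t$ are martingale differences bounded by $u=2\alpha\bar\beta|H|$.

Let $e_{j,t}$ be the $j$th elementary symmetric polynomial in $U_1,\dots,U_t$. From $e_{j,t}=e_{j,t-1}+U_te_{j-1,t-1}$ we obtain
$$\mathbb Ee_{j,t}^2\le\mathbb Ee_{j,t-1}^2+u^2\,\mathbb Ee_{j-1,t-1}^2.$$
By induction, $\mathbb Ee_{j,n}^2\le\binom nju^{2j}$. Set $F_j(H)=\mathbb E[\mathbb 1\{\hat t\le\Delta+n\}e_{j,n}]$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma 11.** *Let $1<p<2$, let $k\ge2$ and $L\ge1$ be integers, and let $0<\tau\le1/(L+1)$. Put*
$$B=(16k^4)^{2/(2-p)},\qquad q=16k^4/B^2,\qquad a_\ell=\tau^{-1/p}B^{\ell-1}.$$
*Let $\mathcal N_\ell$ be the set of laws*
$$\delta_0+\tau\sum_{i=0}^\ell u_i(\delta_{s_ia_i}-\delta_0),\qquad u_i\in[0,1],\ s_i\in\{-1,1\},$$
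*and let $\nu^*=\delta_0+\tau(\delta_{a_0}-\delta_0)$, whose mean is $\tau^{1/p'}/B$. There are finitely supported probability measures $\Pi_0$ and $\Pi_1$ on $\mathcal N_L$ such that:*

*(i) every polynomial of degree at most $k$ in the masses of $\nu$ has the same expectation under both;*

*(ii) $\Pi_0\{\nu\text{ has non-zero mean}\}\le q^L$ and $\Pi_1\{\nu^*\}\ge1/4$;*

*(iii) the expectation of $\int|a|^p\,d\nu(a)$ is at most 5 under both.*

*Proof.* Write $[\nu]$ for the point mass at $\nu$. For finite measures on $\mathcal N_L$, write $G\equiv G'$ if they give the same integral to every polynomial in (i).

**Step 1: cancelling one mean.** Let $\nu\in\mathcal N_\ell$ with $\ell<L$. Its mean $z$ satisfies $|z|\le2\tau a_\ell$. Choose $a=\pm a_{\ell+1}$ with $az\le0$, and define
$$\nu^u=\nu+\tau u(\delta_a-\delta_0)\in\mathcal N_{\ell+1},\qquad u\in[0,1].$$
For $s=|z|/(\tau a_{\ell+1})\le2/B\le1/2$, the law $\nu^s$ is centred.

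Let $f$ be a polynomial of degree at most $k$. Markov's inequality for polynomials, applied twice on $[0,1]$, gives
$$|f(0)-2f(s)+f(2s)|\le s^2\|f''\|_\infty\le4k^4s^2\|f\|_\infty\le q\|f\|_\infty.$$
By the theorems of Hahn–Banach and Carathéodory, this functional is represented by a finitely supported signed measure on $[0,1]$ of norm at most $q$. Push its positive and negative parts forward under $u\mapsto\nu^u$, obtaining $\pi_\nu^+$ and $\pi_\nu^-$. Since this map is affine,
$$[\nu]+[\nu^{2s}]+\pi_\nu^-\equiv2[\nu^s]+\pi_\nu^+.\tag{13}$$

**Step 2: iterating over scales.** Put $G_0=[\nu^*]$. For $\ell<L$, with $s=s(\nu)$ as in Step 1, define
$$G_{\ell+1}=\int\pi_\nu^+\,dG_\ell(\nu),\quad S_{\ell+1}=\int([\nu^{2s}]+\pi_\nu^-)\,dG_\ell(\nu),\quad T_{\ell+1}=\int2[\nu^s]\,dG_\ell(\nu).$$
These measures are supported on $\mathcal N_{\ell+1}$, and $T_{\ell+1}$ charges only centred laws. The mass of $G_\ell$ is at most $q^\ell$. The masses of $S_{\ell+1}$ and $T_{\ell+1}$ are at most $2q^\ell$, and $T_1$ has mass 2.

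By (13), $G_\ell+S_{\ell+1}\equiv T_{\ell+1}+G_{\ell+1}$. Telescoping gives
$$G_0+\sum_{\ell=1}^LS_\ell\equiv\sum_{\ell=1}^LT_\ell+G_L.$$
The two sides have a common mass, which lies in $[2,4]$. Normalise the left-hand side to obtain $\Pi_1$, and the right-hand side to obtain $\Pi_0$. Properties (i) and (ii) follow.

**Step 3: moments.** Every law in $\mathcal N_\ell$ has $p$th absolute moment at most $2\tau a_\ell^p=2B^{p(\ell-1)}$. Also $qB^p=(16k^4)^{-1}\le1/2$. Before normalisation, each side therefore integrates this moment to at most $1+4\sum_{\ell\ge0}(qB^p)^\ell\le9$. This proves (iii). ∎

## D Proofs of the results in Appendix A

### Proof of Theorem 8

The upper bound is Theorem 1, applied with exponent 2 to the identity map into $\ell_2^K$, for which $D=K^{1/2-1/p}$. The lower bound combines a Fisher information bound of the kind in Barnes, Chen and Özgür (2020) with a Hellinger inequality of Bar-Yossef et al. (2004).

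**Step 1.** Fix a procedure satisfying (2), and put $n=\Delta+\epsilon$ and $a=\sigma K^{-1/p}$. Let the noise have density
$$\phi(w)=\prod_{i=1}^Ka^{-1}\cos^2\{\pi w_i/(2a)\}\quad\text{on }[-a,a]^K.$$
It is centred and has norm at most $\sigma$.

Let $r_t(w)\in[e^{-\alpha},e^\alpha]$ be the conditional likelihood ratio of $O_t$ for response $w$ against response $0$, and let $f_t(x)=\int r_t(w)\phi(w-x)\,dw$. With means $x$ before the change and $y$ after it, the releases have density
$$G_{x,y}=\prod_{t\le\Delta}f_t(x)\prod_{\Delta<t\le n}f_t(y)$$
with respect to their law when all responses are zero.

The functions $\partial_i\log\phi$ are centred and orthogonal in $L_2(\phi)$, each with norm $\pi/a$. Bessel's inequality gives
$$\|\nabla\log f_t(x)\|_2\le(\pi/a)e^\alpha\sinh\alpha\le11\alpha/a.$$
Under $G_{x,x}$ these scores are martingale differences. Writing $\Psi(x)=\sqrt{G_{x,x}}$, we obtain
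$$\sum_{i=1}^K\|\partial_i\Psi(x)\|_{L_2}^2\le\frac{121n\alpha^2}{4a^2}.$$

**Step 2.** We have $\|\Psi(x+\kappa e_i)-\Psi(x)\|_{L_2}^2\le\kappa\int_0^\kappa\|\partial_i\Psi(x+se_i)\|_{L_2}^2\,ds$. Average this over $i$ and over $x\in[0,M]^K$. The result is at most $(1+\kappa/M)^K\cdot121n/(4n^*)$. Taking $M$ large, we find $x$ and $y=x+\kappa e_i$ with
$$\mathsf H^2(G_{x,x},G_{y,y})\le31n/n^*,$$
where $\mathsf H$ is the $L_2$ distance between square roots of densities.

**Step 3.** The product form of $G_{x,y}$ and the arithmetic–geometric mean inequality give
$$\sqrt{G_{x,x}G_{x,y}}+\sqrt{G_{y,x}G_{y,y}}\ge2\sqrt{G_{x,x}G_{y,y}}.$$
Integrating yields $\mathsf H^2(G_{x,x},G_{x,y})\le2\mathsf H^2(G_{x,x},G_{y,y})\le62n/n^*$. By (2), the total variation distance between $G_{x,x}$ and $G_{x,y}$ is at least $1/2$, and this distance is at most $\mathsf H(G_{x,x},G_{x,y})$. Hence $n\ge n^*/248$. ∎
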